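# Exact Consensus and Optimal Delay Exponents for Cooperative Online Learning under Computational Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that learn their dynamics online must act on outdated predictions. For Euler–Lagrange multi-agent systems with asynchronous Gaussian process models, Dai, Yang, Ren and Hirche guarantee approximate consensus, with an error bound that grows with the number of agents, the noise and the square root of the computation time $\Delta$. This paper strengthens that guarantee under the same assumptions. First, a distributed controller without discontinuous feedback achieves exact consensus despite persistent noise, even for unbounded computation times. Second, when the undelayed feedback is linear with fixed gains, ultimate errors of order $\Delta^3$ in position and $\Delta^2$ in velocity are achieved, independently of the noise and of the number of agents. Third, these exponents are optimal for linear feedback. No learning algorithm with held outputs attains a better velocity order, even if it knows the dynamics, and none that attains this order with bounded positions has a better position order.

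## I. Introduction

### A. Background

Model-based coordination of robots relies on compensating forces that are only partly known. Gaussian process (GP) regression can learn these forces during operation and certify its own error. However, an update takes much longer than a feedback cycle, and its duration varies across agents and over time. This raises the question of how much accuracy the delay necessarily costs.

### B. Related Works

The closest work is that of Dai, Yang, Ren and Hirche [1], whose setting and adjoint reference system are adopted here. For $N$ agents with a common delay bound $\bar\Delta$, their main result [1, Theorem 2] bounds the ultimate disagreement by $\epsilon_0=2\bar\varepsilon$ and the ultimate velocity by $\epsilon_1=\bar\varepsilon$, where

$$\bar\varepsilon=2\underline\lambda^{-1}\underline M\sqrt N\big(\beta\bar w+L_d\sqrt{2F\bar\Delta}\big).\tag{1}$$

Here $\underline\lambda$ is a closed-loop decay rate, $\underline M$ and $L_d$ are model constants, and $\bar w$ is the noise bound. The factor $\beta$ grows with the size of the data set, and $F$ depends on the network and the initial state. Computational delays for a single plant are studied in [2]–[4]. These works also derive upper bounds that involve the prediction error and the delay.

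Without delay, exact rejection of matched uncertainty is classical. It is achieved by sliding modes and their continuous variants [5]–[7], and by continuous adaptive laws in networks [8]. In particular, square-root feedback is used in [6] to dominate perturbations of square-root size. The orders $\Delta^3$ and $\Delta^2$ are familiar from sampled higher-order sliding modes [5], [9], for perturbations with a bounded time derivative. The GP assumptions give only Hölder continuity.

Several ingredients of the present design are also known: dead-zone adaptation [10], time-delay estimation [11] and its combination with fractional-power feedback [12], momentum observers [13], and small-gain arguments with asymptotic norms [14].

Limits of feedback caused by an unknown nonlinearity are established in [15], [16]. The obstruction found here persists when the nonlinearity is known, because uncertain completion times act as a multiplicative uncertainty. This is in the spirit of the uncertainty threshold principle [17]. To our knowledge, matching upper and lower bounds for learning-based control under computational delay have not been available.

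### C. Contributions

This paper answers four questions.

- **Q1** *Can delayed predictions be fused so that noise causes no persistent motion?*
- **Q2** *Is exact consensus possible for arbitrary computation times?*
- **Q3** *What accuracy is attainable if the undelayed feedback must be linear?*
- **Q4** *Could any other learning algorithm do better?*

Theorem 1 answers Q1. For the Lipschitz kernels of [1], the other answers are as follows.

| Result | Undelayed feedback | $\epsilon_0$ | $\epsilon_1$ |
|---|---|---|---|
| [1, Theorem 2] | linear and discontinuous | twice (1) | (1) |
| Theorem 2 | linear and square root | $0$ | $0$ |
| Theorem 3 | linear | $O(\bar\Delta^3)$ | $O(\bar\Delta^2)$ |
| Theorem 4, any held learner | linear | $\Omega(\bar\Delta^3)$, given bounded positions and $\epsilon_1=O(\bar\Delta^2)$ | $\Omega(\bar\Delta^2)$ |

The upper bounds are obtained by replacing the aggregation rule and the sign term of [1]. No result of [1] is used in the proofs.

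### D. Graph Theory and Notation

The agents form an undirected graph $\mathcal G$ with Laplacian $L$, neighbor sets $\mathcal N_i$ and maximal degree $n_{\mathcal G}$. For signals $z_1,\dots,z_N$, write

$$\|z\|_{\rm as}=\limsup_{t\to\infty}\max_i\|z_i(t)\|,$$

where $\|\cdot\|$ is the Euclidean norm.

## II. Problem Setting

### A. Problem Formulation

Agent $i$ has state $x_i=(q_i,\dot q_i)\in\mathbb R^{2n}$ and dynamics

$$M(q_i)\ddot q_i+C(x_i)\dot q_i+g(q_i)=\tau_i+d(x_i).\tag{2}$$

As usual for Euler–Lagrange models, $M$ is continuously differentiable and $C,g$ are continuous. These functions are known, whereas $d=(d_1,\dots,d_n)$ is unknown. As in [1], states are measured exactly.

**Assumption 1.** $\|M^{-1}(q)\|\le\underline M$ for all $q$.

**Assumption 2.** Any two agents are joined by a path in $\mathcal G$.

**Definition 1.** The agents achieve *$(\epsilon_0,\epsilon_1)$-consensus* if every maximal solution exists for all $t\ge0$ and satisfies, for all $i,j$,

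$$\limsup_{t\to\infty}\|q_i-q_j\|\le\epsilon_0,\qquad\limsup_{t\to\infty}\|\dot q_i\|\le\epsilon_1.$$

Consensus is *exact* if $\epsilon_0=\epsilon_1=0$.

### B. Data-driven Distributed Control

Agent $i$ starts computations at times $0=t_{i,0}<t_{i,1}<\cdots$, which tend to infinity and are not known in advance. The result of the computation started at $t_{i,k}$ is held on $[t_{i,k+1},t_{i,k+2})$.

**Assumption 3.** At $t_{i,k}$, agent $i$ observes $y_i(k)=d(x_i(t_{i,k}))+w_i(k)$, where $|w_{i,p}(k)|\le\bar w_p$ for known $\bar w_p>0$, $p=1,\dots,n$.

The noise need not be random. Set $\bar w=(\sum_p\bar w_p^2)^{1/2}$. Each agent keeps its latest $\bar N$ samples.

Let $\bar q_i$ be the adjoint reference of Section IV-A. Define $\varepsilon_i=q_i-\bar q_i$ and $s_i=\dot\varepsilon_i+\gamma\varepsilon_i$. The control law is

$$\tau_i=M(q_i)\nu_i+C(x_i)\dot q_i+g(q_i)-\hat d_i-\tau_{r,i},\tag{3}$$

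$$\nu_i=\ddot{\bar q}_i-\gamma\dot\varepsilon_i-\lambda s_i-c_1\sum_{j\in\mathcal N_i}(s_i-s_j)-\ell\|s_i\|^{\alpha-1}s_i,\tag{4}$$

with $\gamma,\lambda>0$ and $c_1,\ell\ge0$. The last term is zero at $s_i=0$. The exponent $\alpha$, the prediction $\hat d_i$ and the correction $\tau_{r,i}$ are specified below.

With $\tilde d_i=d(x_i)-\hat d_i$ and $e_i=M^{-1}(q_i)(\tilde d_i-\tau_{r,i})$, the closed loop is $\ddot q_i=\nu_i+e_i$, that is,

$$\dot s_i=-\lambda s_i-c_1\sum_{j\in\mathcal N_i}(s_i-s_j)-\ell\|s_i\|^{\alpha-1}s_i+e_i.\tag{5}$$

**Remark 1.** The linear part of (4) is the feedback of [1] with gains $c_0=\gamma c_1$, $c_2=\gamma\lambda$ and $c_3=\gamma+\lambda$. These gains satisfy the conditions imposed there.

**Problem.** Design $\hat d_i$ and $\tau_{r,i}$ from delayed information so that $\epsilon_0$ and $\epsilon_1$ are as small as possible, both for $\ell>0$ and for $\ell=0$.

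## III. Asynchronous Cooperative Online Learning

This section answers Q1.

### A. Gaussian Process Regression

**Assumption 4.** Each $d_p$ has norm at most $\bar d_p$ in the reproducing kernel Hilbert space (RKHS) of a stationary kernel $\kappa_p$. For some $\alpha\in(0,1]$ and $\sigma_{s,p}^2=\kappa_p(x,x)$,

$$\sigma_{s,p}^2-\kappa_p(x,x')\le L_{\kappa,p}\|x-x'\|^{2\alpha}.$$

The Lipschitz kernels of [1] satisfy this with $\alpha=1/2$. The squared exponential kernel also admits $\alpha=1$. Define

$$L_p=\bar d_p\sqrt{2L_{\kappa,p}},\quad L_d^2=\sum_pL_p^2,\quad\bar D^2=\sum_p\bar d_p^2\sigma_{s,p}^2,\quad\beta_p^2=\bar d_p^2+\bar N.$$

For a data set with Gram matrix $\Gamma_p$, kernel vector $k_p(x)$ and outputs $Y_p$, put $b_p(x)=(\Gamma_p+\bar w_p^2I)^{-1}k_p(x)$. The posterior mean and variance are $\mu_p=b_p^TY_p$ and $\sigma_p^2=\sigma_{s,p}^2-b_p^Tk_p$. The following bounds are standard; see [1], [18].

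**Lemma 1.** Under Assumptions 3 and 4, for all $x,x'$,

$$|d_p(x)|\le\bar d_p\sigma_{s,p},\qquad|d_p(x)-d_p(x')|\le L_p\|x-x'\|^\alpha,\qquad|d_p(x)-\mu_p(x)|\le\beta_p\sigma_p(x).$$

*Proof:* See Appendix A.

### B. Cooperative Learning by Projection

In computation $k$, agent $i$ uses its own prediction at $x_i(t_{i,k})$ and the neighbor predictions received by $t_{i,k}$. Let prediction $j$ have query point $\check x_j$, means $\mu_{j,p}$ and standard deviations $\sigma_{j,p}$. As in [1], its error radius is

$$\eta_{i,j,p}=\beta_p\sigma_{j,p}+L_p\|x_i(t_{i,k})-\check x_j\|^\alpha.$$

Let $\mathbb I_{i,p}(k)$ be the intersection of the closed intervals $\mu_{j,p}\pm\eta_{i,j,p}$ and $y_{i,p}(k)\pm\bar w_p$. By Lemma 1, it contains $d_p(x_i(t_{i,k}))$. Starting from $m_i(-1)=0$, the estimate is moved only as far as this information requires:

$$m_{i,p}(k)=\operatorname{proj}_{\mathbb I_{i,p}(k)}m_{i,p}(k-1).\tag{6}$$

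The applied prediction is $\hat d_i=m_i(k)$ on $[t_{i,k+1},t_{i,k+2})$ for $k\ge-1$.

**Theorem 1.** Under Assumptions 3 and 4, $\|\hat d_i(t)\|\le\bar D$ and

$$|m_{i,p}(k)-d_p(x_i(t_{i,k}))|\le2\min\{\bar w_p,\min\nolimits_j\eta_{i,j,p}\}.\tag{7}$$

Moreover, if $R=\|x-x^*\|_{\rm as}<\infty$ for some point $x^*$, then there are constant vectors $\hat d_i^*$ with $\|\hat d_i^*\|\le\bar D$ and

$$\|\hat d-\hat d^*\|_{\rm as}\le L_dR^\alpha.\tag{8}$$

*Proof:* See Appendix B.

By (8), noise can leave a constant bias in the prediction but cannot sustain an oscillation. Late or lost predictions do not affect the theorem.

## IV. Distributed Second-Order Consensus Control

This section completes the controller and answers Q2–Q4.

### A. Adjoint System and Delayed Corrections

The reference is generated, following [1], by

$$\ddot{\bar q}_i=-\sum_{j\in\mathcal N_i}\big[\bar c_0(\bar q_i-\bar q_j)+\bar c_1(\dot{\bar q}_i-\dot{\bar q}_j)\big]-\bar c_3\dot{\bar q}_i,\tag{9}$$

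with positive gains and $(\bar q_i(0),\dot{\bar q}_i(0))=x_i(0)$.

**Lemma 2.** Under Assumption 2, all $\bar q_i$ converge to a common $q^*$, and $\dot{\bar q}_i,\ddot{\bar q}_i\to0$.

*Proof:* See Appendix A.

From now on, $x^*=(q^*,0)$. Two corrections are considered, and neither requires acceleration measurements.

The *averaging correction* is zero before $t_{i,2}$. For $k\ge1$, it is

$$\tau_{r,i}=\frac1{t_{i,k}-t_{i,k-1}}\int_{t_{i,k-1}}^{t_{i,k}}\tilde d_i\,dt\qquad\text{on }[t_{i,k+1},t_{i,k+2}).\tag{10}$$

The integral is known at $t_{i,k}$ from the momentum balance

$$\tfrac{d}{dt}(M\dot q_i)=\tau_i+(\dot M-C)\dot q_i-g+d(x_i).$$

The second correction uses a bound on the computation time.

**Assumption 5.** Agent $i$ knows $\bar\Delta_i$ such that $t_{i,k+1}-t_{i,k}\le\bar\Delta_i$ for all $k$.

Set $\bar\Delta=\max_i\bar\Delta_i$, $T_i=26\bar\Delta_i$ and $T=26\bar\Delta$. Let $\xi_i$ solve $\xi_i^{(3)}=e_i$ with zero initial data. This signal is available because $\ddot\xi_i(t)=\dot q_i(t)-\dot q_i(0)-\int_0^t\nu_i$. The *shaping correction* is $\tau_{r,i}=M(q_i)u_i$, where $u_i=0$ before $t_{i,1}$ and

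$$u_i=r_i(t_{i,k})\ \text{ on }[t_{i,k+1},t_{i,k+2}),\qquad r_i=\frac{3\ddot\xi_i}{T_i}+\frac{3\dot\xi_i}{T_i^2}+\frac{\xi_i}{T_i^3}.\tag{11}$$

Its purpose is to make the first two integrals of $e_i$ much smaller than $e_i$ itself.

**Lemma 3.** Let Assumption 5 hold, apply (11), and suppose $f_i=M^{-1}(q_i)\tilde d_i$ is bounded. Then $\sup\|e_i\|\le5\sup\|f_i\|$ on every interval $[0,t]$. For any constant vectors $f_i^*$ and $\phi=\|f-f^*\|_{\rm as}$,

$$\|e\|_{\rm as}\le5\phi,\qquad\|\ddot\xi\|_{\rm as}\le\tfrac54T\phi,\qquad\|\dot\xi\|_{\rm as}\le\tfrac54T^2\phi.$$

*Proof:* See Appendix C.

### B. Analysis of Control Performance

The network is analyzed through the maximum over agents, which avoids the factor $\sqrt N$. Put $\chi=1+c_1n_{\mathcal G}/\lambda$. The admissible choice $c_1=0$ gives $\chi=1$ on every graph.

**Lemma 4.** If $e$ is bounded, then $s$, $\varepsilon$ and $\dot\varepsilon$ are bounded, and $S=\|s\|_{\rm as}$ satisfies

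$$\lambda S+\ell S^\alpha\le\|e\|_{\rm as},\qquad\|\varepsilon\|_{\rm as}\le S/\gamma,\qquad\|\dot\varepsilon\|_{\rm as}\le2S.\tag{12}$$

If $\ell=0$, then also

$$\|\varepsilon^{(m)}\|_{\rm as}\le4\chi\|\xi^{(m+1)}\|_{\rm as},\qquad m=0,1,2.\tag{13}$$

*Proof:* See Appendix D.

The first main result answers Q2 and does not need Assumption 5.

**Theorem 2.** Let Assumptions 1–4 hold. Apply (3) with the prediction (6), the averaging correction (10) and

$$\ell\ge4\underline ML_d(4+\gamma^{-2})^{\alpha/2}.\tag{14}$$

Then exact consensus is achieved for all initial states, noise sequences and computation times. Moreover, every input $\tau_i(t)$ converges to $g(q^*)-d(x^*)$.

*Proof:* See Appendix E.

Condition (14) involves neither the graph nor the noise nor the delays. The input jumps only when a computation finishes.

For $\alpha<1$, the last term of (4) has infinite slope at the origin, which motivates Q3. Let $L_M$ be a Lipschitz constant of $M^{-1}$ on the ball of radius $1+10\underline M\bar D/(\gamma\lambda)$ about $q^*$. It vanishes for constant inertia and is not used by the controller. Define

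$$H=2\underline ML_d+2\bar D(2\underline M)^{1-\alpha}L_M^\alpha,$$

$$G_0=5\min\Big\{\chi T^2,\frac1{\gamma\lambda}\Big\},\qquad G_1=5\min\Big\{\chi T,\frac2\lambda\Big\},\qquad G=\sqrt{G_0^2+G_1^2}.$$

**Theorem 3.** Let Assumptions 1–5 hold. Apply (3) with $\ell=0$, the prediction (6) and the shaping correction (11). If $\alpha<1$, then $(\epsilon_0,\epsilon_1)$-consensus is achieved with

$$\epsilon_0=2G_0(HG^\alpha)^{\frac1{1-\alpha}},\qquad\epsilon_1=G_1(HG^\alpha)^{\frac1{1-\alpha}}.$$

In particular, for $\alpha=1/2$ and $T=26\bar\Delta\le1$,

$$\epsilon_0\le71\chi^2H^2T^3,\qquad\epsilon_1\le36\chi^2H^2T^2.\tag{15}$$

If $\alpha=1$ and $HG<1$, then consensus is exact.

*Proof:* See Appendix E.

**Remark 2.** The noise is absent from both theorems because the corrections remove the bias left by (6), using the exact state measurements. Cooperative predictions tighten the bound (7) on the residual, but the ultimate errors do not depend on their quality.

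### C. Fundamental Limits of Delayed Learning

To answer Q4, take $n=1$, $M=1$, $C=g=0$, $N\ge2$, zero noise and $x_i(0)=0$. The reference (9) is then zero. With linear feedback and a compensation $U$, the stacked dynamics are

$$\dot q=v,\qquad\dot v=-K_0q-K_1v+d(v)-U.\tag{16}$$

Here $d$ depends only on velocity and acts componentwise, $K_0=c_2I+c_0L$ and $K_1=c_3I+c_1L$. Any gains $c_2>0$ and $c_0,c_1,c_3\ge0$ are allowed. Put

$$K=\max\{c_3+2c_1n_{\mathcal G},\ (c_2+2c_0n_{\mathcal G})^{1/2}\}.$$

**Definition 2.** A *held learner* sets $U_i=0$ before $t_{i,1}$. On $[t_{i,k+1},t_{i,k+2})$, it sets $U_i$ to a constant, which may be any deterministic function of $d$ and of the history of the entire network up to $t_{i,k}$.

The controller of Theorem 3 is of this form, with $U_i=\hat d_i+u_i$.

**Theorem 4.** Consider the kernel $\kappa(x,x')=e^{-|\dot q-\dot q'|}$ and a norm bound $\bar d>0$, so that $\alpha=1/2$ and $L_d=\sqrt2\,\bar d$. Let

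$$0<\Delta\le\min\{1/(2K),\,2/L_d\},\qquad a=L_d^2\Delta^2/36.$$

There is a Lipschitz function $d$ with $\|d\|_\kappa\le\bar d$ and the following property. Suppose a held learner achieves $(\epsilon_0,\epsilon_1)$-consensus in (16) for all schedules with computation times in $[\Delta/8,\Delta]$. Then:

(a) $\epsilon_1\ge a$.

(b) If positions are bounded under each such schedule and $\epsilon_1<\min\{1,a/(80K\Delta)\}$, then $\epsilon_0\epsilon_1\ge10^{-7}a^2\Delta$.

*Proof:* See Appendix F.

Part (a) shows that the velocity exponent in (15) is optimal. If $\epsilon_1=O(\Delta^2)$, the inequality required in (b) holds for small $\Delta$, and bounded positions then force $\epsilon_0=\Omega(\Delta^3)$. The factor $L_d^2$ also matches, since $H=2L_d$ here. The numerical constants of the two theorems are far apart and are not claimed to be sharp.

**Remark 3.** For the Matérn kernel of smoothness $\alpha\in(0,1)$ in the velocity, Theorem 4 holds with $a=c_\alpha(\bar d\Delta)^{1/(1-\alpha)}$ for some $c_\alpha>0$, provided $a\le1/9$ and $K\Delta\le1/2$. This is shown at the end of Appendix F. Hence the exponents of Theorem 3 are optimal, in the same sense, for every $\alpha<1$.

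**Remark 4.** The proof of (a) uses only simultaneous completions. Under such schedules, the controller of [1] admits a solution along which all agents coincide. Its sign term then vanishes, and any convex aggregation returns the common held prediction. Thus (a) applies to that controller as well, so it cannot guarantee the exact consensus of Theorem 2.

### D. Comparison to Purely Learning-based Control

Part of the improvement over (1) requires no correction at all.

**Proposition 1.** Let Assumptions 1–5 hold with $\alpha=1/2$. Apply (3) and (6) with $\ell=0$ and $\tau_{r,i}=0$. Then consensus is achieved with $\epsilon_0=2\phi_0/(\gamma\lambda)$ and $\epsilon_1=2\phi_0/\lambda$, where

$$\phi_0=4\underline M\bar w+4(\lambda^{-1}+2\chi)\underline M^2L_d^2\bar\Delta.$$

*Proof:* See Appendix E.

The factors $\sqrt N$, $\beta$ and $F$ of (1) are absent, and the dependence on the delay is linear.

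## V. Example

The bounds are evaluated for the parameters of the surface-vehicle benchmark in [1]. No simulation is involved. The benchmark has $N=6$, $n=3$, $\bar N=100$, $\bar w_p=0.01$, $c_1=1$ and $\gamma=\lambda=\underline\lambda=\sqrt2$.

In [1], $\beta\ge\sqrt{n\bar N}$, so $\beta\bar w\ge0.3$. Even as the delay tends to zero, the values of $\epsilon_0$ and $\epsilon_1$ given by (1) exceed $2.07\underline M$ and $1.03\underline M$. The corresponding limits in Proposition 1 are below $0.07\underline M$ and $0.10\underline M$. Theorem 2, with $\alpha=1/2$ and $\ell=5.9\underline ML_d$, gives zero for every delay.

## VI. Conclusion

Computational delay and noisy training data do not prevent exact consensus when a continuous fractional-power feedback is available. With linear feedback and held learning outputs, the optimal ultimate errors over the class of Lipschitz kernels have orders $\Delta^3$ and $\Delta^2$. Sharp constants and noisy state measurements are not treated here.

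## Appendix

The following fact is used repeatedly. Causal convolution with a finite measure amplifies both the supremum norm and the asymptotic norm of a bounded signal by at most the total variation of the measure, called its *gain*. If the measure has zero mass, any constant may be subtracted from the input in the asymptotic estimate.

### A. Proofs of Lemmas 1 and 2

The first two bounds of Lemma 1 follow from the reproducing property and

$$\|\kappa_p(x,\cdot)-\kappa_p(x',\cdot)\|_{\kappa_p}^2=2(\sigma_{s,p}^2-\kappa_p(x,x')).$$

For the third, let $x^{(m)}$ be the data points, $w$ the noise vector, $b=b_p(x)$ and $\varphi=\kappa_p(x,\cdot)-\sum_mb_m\kappa_p(x^{(m)},\cdot)$. Expansion gives

$$\sigma_p^2(x)=\|\varphi\|_{\kappa_p}^2+\bar w_p^2\|b\|^2,\qquad d_p(x)-\mu_p(x)=\langle d_p,\varphi\rangle_{\kappa_p}-b^Tw.$$

Since $\|w\|^2\le\bar N\bar w_p^2$, the Cauchy–Schwarz inequality gives the claim.

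For Lemma 2, diagonalize $L$. A mode with eigenvalue $\varsigma>0$ has the Hurwitz polynomial $z^2+(\bar c_1\varsigma+\bar c_3)z+\bar c_0\varsigma$. The only other mode is the average, whose velocity decays as $e^{-\bar c_3t}$. ∎

### B. Proof of Theorem 1

Fix $i,p$, and write $m_k=m_{i,p}(k)$ and $\delta_k=d_p(x_i(t_{i,k}))$. Both lie in $\mathbb I_{i,p}(k)$, which gives (7). Moreover, $m_k$ lies between $m_{k-1}$ and $\delta_k$. By induction, $|m_k|\le\bar d_p\sigma_{s,p}$, so $\|\hat d_i\|\le\bar D$.

For $\iota>0$, let $J_\iota$ be the closed interval with center $d_p(x^*)$ and radius $L_pR^\alpha+\iota$. It contains $\delta_k$ for all $k$ beyond some $k_\iota$. If $m_k\in J_\iota$ for some $k\ge k_\iota$, the sequence stays in $J_\iota$. If this happens for every $\iota$, take $\hat d_{i,p}^*=d_p(x^*)$.

Otherwise, for some $\iota$, the sequence eventually stays on one side of $J_\iota$ and moves monotonically toward it. It then converges, and we take $\hat d_{i,p}^*$ to be its limit.

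In both cases, $|\hat d_{i,p}^*|\le\bar d_p\sigma_{s,p}$ and $\limsup_k|m_k-\hat d_{i,p}^*|\le L_pR^\alpha$. Summing squares over $p$ gives (8). ∎

### C. Proof of Lemma 3

Fix an agent and drop its index, except in $T_i$ and $\bar\Delta_i$. Since $e=f-u$,

$$\big(\tfrac d{dt}+T_i^{-1}\big)^3\xi=e+r=f+(r-u)=:W.$$

Let $\psi(t)=t^2e^{-t}/2$ and $\psi_m(t)=T_i^{-1}\psi^{(m)}(t/T_i)$. Using $\psi(0)=\psi'(0)=0$, $\psi''(0)=1$, $\psi'''(0)=-3$ and $r=W-e$, we obtain

$$\dot\xi=T_i^2\,\psi_1*W,\quad\ddot\xi=T_i\,\psi_2*W,\quad e=W+\psi_3*W,\quad\dot r=T_i^{-1}(3W-\psi_4*W).$$

All four convolution measures have zero mass. The norm $\|\psi_m\|_{L^1}$ is the total variation of $\psi^{(m-1)}$, and is computed from the positive zeros of $\psi^{(m)}$:

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| positive zeros | $2$ | $2\pm\sqrt2$ | $3\pm\sqrt3$ | $2,\ 6$ |
| upper bound on the norm | $0.542$ | $0.621$ | $1.47$ | $3.29$ |

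By (11), $u(t)=r(t')$ for some $t'\ge0$ with $0\le t-t'\le2\bar\Delta_i$. Thus $\|r(t)-u(t)\|\le\int_{t'}^t\|\dot r\|$. Since $2\bar\Delta_i\cdot6.29/T_i<1/2$, on every $[0,t]$ we have

$$\sup\|W\|\le\sup\|f\|+\tfrac12\sup\|W\|.$$

Hence $\sup\|W\|\le2\sup\|f\|$, and $W$ is bounded. The asymptotic form of the same estimate is

$$\limsup\|W-f^*\|\le\phi+\tfrac12\limsup\|W-f^*\|,$$

so $\limsup\|W-f^*\|\le2\phi$. Multiplying by the gains $2.47$, $0.621T_i$ and $0.542T_i^2$ proves the lemma. ∎

### D. Proof of Lemma 4

The function $V=\max_i\|s_i\|$ is locally Lipschitz. A maximizing index satisfies $s_i^T(s_i-s_j)\ge0$ for all $j$. Therefore (5) gives, almost everywhere,

$$\dot V\le-\lambda V-\ell V^\alpha+\max_i\|e_i\|.$$

Scalar comparison yields boundedness and the first bound in (12). The other two follow from $\dot\varepsilon_i=-\gamma\varepsilon_i+s_i$.

Now let $\ell=0$, $D=d/dt$ and $A=(\lambda I+c_1L)\otimes I_n$. Then $(D+A)(D+\gamma)\varepsilon=D^3\xi$ with zero initial data. Hence, for $m=0,1,2$,

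$$\varepsilon^{(m)}=\big[1-\gamma(D+\gamma)^{-1}\big]\big[I-A(D+A)^{-1}\big]\xi^{(m+1)}.$$

The first factor has gain $2$. The matrix $e^{-c_1Lt}$ is row-stochastic. In the maximum-over-agents norm, it follows that $\|e^{-At}\|\le e^{-\lambda t}$, while $\|A\|\le\lambda+2c_1n_{\mathcal G}$. The second factor thus has gain at most $1+\|A\|/\lambda\le2\chi$, which proves (13). ∎

### E. Proofs of Theorems 2 and 3 and Proposition 1

Between completions, the closed loop is an ordinary differential equation with continuous right-hand side, so local solutions exist. Along any solution, $\|\tilde d_i\|\le2\bar D$. Consequently, $\|e_i\|\le10\underline M\bar D$ in all three cases, by (10) or Lemma 3 where a correction is used. The comparison estimate of Appendix D excludes finite escape, and $R=\|x-x^*\|_{\rm as}$ is finite. By Lemma 2,

$$R^2\le\|\varepsilon\|_{\rm as}^2+\|\dot\varepsilon\|_{\rm as}^2.\tag{17}$$

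Put $\tilde d_i^*=d(x^*)-\hat d_i^*$. Lemma 1 and Theorem 1 give

$$\|\tilde d_i^*\|\le2\bar D,\qquad\|\tilde d-\tilde d^*\|_{\rm as}\le2L_dR^\alpha.\tag{18}$$

*Theorem 2.* The left endpoints of the averaging intervals in (10) tend to infinity. Hence $\|\tau_r-\tilde d^*\|_{\rm as}\le2L_dR^\alpha$, and so $\|\tilde d-\tau_r\|_{\rm as}\le4L_dR^\alpha$. By (12) and (17), $R\le(4+\gamma^{-2})^{1/2}S$. Using (12) and (14),

$$\lambda S+\ell S^\alpha\le4\underline ML_dR^\alpha\le\ell S^\alpha.$$

Therefore $S=0$ and $R=0$. It follows that $\nu_i\to0$ and $\hat d_i+\tau_{r,i}\to d(x^*)$, which gives the limit of (3).

*Theorem 3.* Lemma 3 with $f^*=0$ and (12) give $\|\varepsilon\|_{\rm as}\le10\underline M\bar D/(\gamma\lambda)$. Thus $q_i$ eventually remains in the ball that defines $L_M$. There,

$$\|M^{-1}(q_i)-M^{-1}(q^*)\|\le\min\{2\underline M,L_M\|q_i-q^*\|\}\le(2\underline M)^{1-\alpha}L_M^\alpha\|q_i-q^*\|^\alpha.$$

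Now choose $f_i^*=M^{-1}(q^*)\tilde d_i^*$, so that

$$f_i-f_i^*=M^{-1}(q_i)(\tilde d_i-\tilde d_i^*)+\big(M^{-1}(q_i)-M^{-1}(q^*)\big)\tilde d_i^*.$$

By (18), $\phi=\|f-f^*\|_{\rm as}\le HR^\alpha$. Lemmas 3 and 4 give $\|\varepsilon\|_{\rm as}\le G_0\phi$ and $\|\dot\varepsilon\|_{\rm as}\le G_1\phi$. With (17),

$$\phi\le H(G\phi)^\alpha.$$

For $\alpha<1$, this implies $\phi\le(HG^\alpha)^{1/(1-\alpha)}$. For $\alpha=1$ and $HG<1$, it implies $\phi=0$. By Lemma 2, the ultimate disagreement and velocity are at most $2\|\varepsilon\|_{\rm as}$ and $\|\dot\varepsilon\|_{\rm as}$. Finally, (15) follows from $G\le5\sqrt2\chi T$ for $T\le1$.

*Proposition 1.* Let $\phi=\|e\|_{\rm as}$. Lemmas 2 and 4 give $\|\dot x\|_{\rm as}\le(2/\lambda+4\chi)\phi$. The applied prediction refers to a state at most $2\bar\Delta$ old, so (7) and Lemma 1 give

$$\phi\le2\underline M\bar w+\underline ML_d\sqrt{4\bar\Delta(\lambda^{-1}+2\chi)\phi}.$$

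The inequality $B\sqrt\phi\le(B^2+\phi)/2$ yields $\phi\le\phi_0$, and (12) completes the proof. ∎

### F. Proof of Theorem 4

*Step 1: The unknown function.* Let $\Lambda=3/\Delta$, and note that $a\le1/9$. Let $d$ be continuous, piecewise linear and supported on $[-a,2]$, with corners

$$d(-a)=0,\qquad d(a)=d(1)=2\Lambda a,\qquad d(2)=0.$$

It is $\Lambda$-Lipschitz, nondecreasing on $(-\infty,1]$, and has slope $\Lambda$ on $[-a,a]$. Since $e^{-|v|}$ has Fourier transform $2/(1+\omega^2)$,

$$\|d\|_\kappa^2=\tfrac12\int(d^2+d'^2)\le\Lambda^2a\big(1+\tfrac{14}3a\big)\le2\Lambda^2a=\bar d^2.$$

*Step 2: The schedules.* A *node* is a history that ends at time $0$ or at a simultaneous completion by all agents. At a node with time $t$, both the current value $U$ and the next value $U'$ are already fixed. The next node is reached by one of two kinds of round.

- In a *plain round*, all agents finish at $t+h$, with $h\in[\Delta/2,\Delta]$.
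- In a *split round*, one agent first finishes at $t+h'$, with $h'\in[\Delta/8,\Delta/4]$. Then all agents, including this one, finish at $t+h$, with $h\in[\Delta/2,\Delta]$.

All resulting computation times lie in $[\Delta/8,\Delta]$.

For constant $U$, system (16) has unique solutions and exactly one equilibrium, since $K_0$ is invertible. Call the system *at rest* if it is at the equilibrium of the current input. It is not at rest initially, because $d(0)\ne0$.

While $U$ is constant, a solution that is not at rest has nonzero derivative. It therefore visits any given point only finitely often on a compact interval. The input that follows a completion is fixed before that completion time is selected. Hence all but finitely many choices of each completion time leave the system not at rest. Only these choices are used below. Bounds valid for all such $h$ extend by continuity to the constant-input solution on $[t,t+\Delta]$.

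*Step 3: Amplification.* Call a node *linear* if the constant-input solution satisfies $\max_i|v_i|\le a$ on $[t,t+\Delta]$. Let $b$ be an eigenvector of $L$ with eigenvalue $\varsigma\in[0,2n_{\mathcal G}]$. In a plain round from a linear node, $y=b^Tv$ satisfies

$$\ddot y=(\Lambda-c_3-c_1\varsigma)\dot y-(c_2+c_0\varsigma)y.$$

The characteristic polynomial is positive at $0$. Since $K\Delta\le1/2$, its value at $2/\Delta$ is at most $(4-5+\frac14)/\Delta^2<0$. Its roots therefore satisfy

$$\rho_+\ge2/\Delta,\qquad0<\rho_-\le K^2/\rho_+\le1/(8\Delta).$$

The quantity $\zeta=\dot y-\rho_-y$, with right derivatives at nodes, obeys $\dot\zeta=\rho_+\zeta$. At the next node it equals

$$\zeta^+(h)=e^{\rho_+h}\zeta-b^T(U'-U).$$

The last term does not depend on $h$, so

$$|\zeta^+(\Delta)-\zeta^+(\Delta/2)|\ge(e^2-e)|\zeta|.$$

As $e^2-e>4$, some permitted $h$ gives $|\zeta^+|\ge2|\zeta|$. Call such a round *amplifying*.

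*Step 4: Proof of (a).* We claim that from every node, some finite sequence of plain rounds produces $\max_i|v_i|>a$.

Otherwise, this node and all nodes reached from it by plain rounds are linear. The system is not at rest, so some eigenvector $b$ has $(y,\dot y)\ne(0,0)$. Use amplifying rounds for this $b$.

- If $\zeta\ne0$ at some node, then $|\zeta|\to\infty$. Within a round, $\zeta$ keeps its sign and grows in modulus. Since $\dot y=\rho_-y+\zeta$ and rounds last at least $\Delta/2$, $y$ is unbounded.
- If $\zeta\equiv0$, then $\dot y=\rho_-y$ with $y\ne0$, and $y$ is again unbounded.

Both cases contradict $\max_i|v_i|\le a$, which proves the claim. Concatenating such sequences gives a schedule with $\limsup\max_i|v_i|\ge a$. This proves (a).

*Step 5: Small disagreement forces small input jumps.* Suppose (b) fails. Choose $b_0>\epsilon_0$ and $b_1>\epsilon_1\ge a$ with

$$b_1\le1,\qquad Kb_1\le Z/10,\qquad b_0b_1\le10^{-7}a^2\Delta,\qquad\text{where }Z=a/(8\Delta).\tag{19}$$

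There is a node after which every sequence of rounds satisfies

$$|q_i-q_j|\le b_0,\qquad|v_i|\le b_1\qquad\text{for all }i,j.\tag{20}$$

Indeed, otherwise violating sequences could be concatenated into a schedule that contradicts $(\epsilon_0,\epsilon_1)$-consensus. From now on, only continuations of this node are considered.

At any node, compare a plain round with a split round for agent $i$. Let $J_i=U_i'-U_i$, and let $\tilde q$ be the position vector in the split round minus that in the plain round. Consider the interval of length $\theta=\Delta/20$ starting at $t+h'$, which ends before $t+\Delta/2$. On it, $\tilde q$ has zero initial data and

$$\ddot{\tilde q}=-J_i\mathbf e_i+E,\qquad\|E\|_\infty\le(\Lambda+K)\|\dot{\tilde q}\|_\infty+K^2\|\tilde q\|_\infty,$$

where $\mathbf e_i$ is the $i$-th unit vector. Since $(\Lambda+K)\theta+K^2\theta^2/2\le1/5$, we get $\sup\|E\|_\infty\le\frac15\sup\|\ddot{\tilde q}\|_\infty$, and hence $\sup\|E\|_\infty\le|J_i|/4$.

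For $j\ne i$, integrating twice gives $|\tilde q_i-\tilde q_j|\ge|J_i|\theta^2/4$ at the end of the interval. By (20), the left side is at most $2b_0$. Therefore

$$|U_i'-U_i|\le J:=3200\,b_0/\Delta^2.\tag{21}$$

*Step 6: Small jumps force small accelerations.* From here on, only plain rounds are used. Write $\dot v_i=d(v_i)+p_i$, with $p=-K_0q-K_1v-U$. An interval of length $\Theta=4b_1/Z$ contains at most $1+2\Theta/\Delta\le65b_1/a$ completions. By (19)–(21), two values of $p_i$ on such an interval differ by at most

$$K^2b_1\Theta+2Kb_1+65Jb_1/a\le(0.04+0.2+0.17)Z<Z/2.$$

Suppose $\dot v_i(t)\ge Z$. Since $d$ is nondecreasing on $[-b_1,b_1]$, we have $\dot v_i>Z/2$ at every time in $[t,t+\Theta]$ at which $v_i\ge v_i(t)$. This therefore holds on the whole interval, and $v_i$ increases by more than $Z\Theta/2=2b_1$. That contradicts (20). The case $\dot v_i(t)\le-Z$ is symmetric. Thus $|\dot v_i|\le Z$, and each $v_i$ changes by at most $a/8$ per round.

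Taylor's formula for $q_i-q_j$ over an interval of length $\Delta$, together with $b_0\le10^{-7}a\Delta$, now gives

$$|v_i-v_j|\le2b_0/\Delta+Z\Delta\le a/4.\tag{22}$$

*Step 7: The agents can be made to drift.* Let $y$ be the average velocity, which corresponds to $b=\mathbf 1/N$. Step 4, the bound $a/8$ per round and (22) lead to a node with $|y|>5a/8$. Assume $y>5a/8$, as the other sign is treated in the same way.

Every node with $|y|\le5a/8$ is linear, because $5a/8+a/4+a/8=a$. Use amplifying rounds at these nodes and arbitrary plain rounds elsewhere. A round starting with $y>5a/8$ keeps $y>a/2$.

Consider a subsequent maximal run of amplifying rounds, with initial values $\zeta_1,\zeta_2,\dots$. Along the constant-input solution from a linear node, $|\zeta|\le Z+\rho_-a\le2Z$. Hence $e^{\rho_+\Delta}|\zeta_m|\le2Z$. As $|\zeta_{k+1}|\ge2|\zeta_k|$, the integral of $|\zeta|$ over the first $m$ rounds is at most

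$$\frac{e^{\rho_+\Delta}}{\rho_+}\sum_{k\le m}|\zeta_k|\le\frac{2e^{\rho_+\Delta}|\zeta_m|}{\rho_+}\le\frac{4Z}{\rho_+}\le\frac a4.$$

The run starts with $y>a/2$, and $\dot y=\rho_-y+\zeta\ge-|\zeta|$ while $y\ge0$. Thus $y>a/4$ throughout the run. If the run ends, it ends with $y>5a/8$, and the argument repeats. So $y>a/4$ forever, and the average position is unbounded. This contradiction proves (b). ∎

*Proof of Remark 3.* The kernel enters only through the norm estimate in Step 1. We have $\|d\|_{L^1}=3\Lambda a$ and $\|d'\|_{L^1}=4\Lambda a$, and $d'$ has total variation at most $4\Lambda$. The Fourier transform of $d$ therefore satisfies

$$|\mathcal Fd(\omega)|\le4\Lambda a\min\{1,|\omega|^{-1},a^{-1}\omega^{-2}\}.$$

The squared Matérn norm is a constant multiple of $\int(1+\omega^2)^{\alpha+1/2}|\mathcal Fd|^2\,d\omega$. Splitting this integral at $|\omega|=1$ and $|\omega|=1/a$ gives $\|d\|_\kappa\le C_\alpha\Lambda a^{1-\alpha}$. This is at most $\bar d$ for $a=(\bar d\Delta/(3C_\alpha))^{1/(1-\alpha)}$. ∎
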